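# Exact oracle inequalities with optimal remainders for regularized boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchard, Lugosi, and Vayatis (2003) proved an oracle inequality for boosting penalized by the sum λ of the weights. Its leading constant is 2, and its remainder grows linearly in λ for the logit cost and exponentially for the exponential cost. It is shown here that both features can be improved by shrinking the fitted probabilities toward 1/2, by a single amount chosen on the training sample. The shrinkage leaves the decision rule unchanged.

Let V be the covering exponent of the base class. For the logit cost and V > 2, the leading constant becomes 1 and the remainder becomes $\lambda^{V/(V+1)}n^{-(V+2)/(2V+2)}$, which is minimax optimal in both λ and n. For the exponential cost, the leading constant also becomes 1 and the factor $e^\lambda$ is reduced to $e^{\lambda/(V+1)}$. For large λ, the expected remainder is polynomial in λ. Both regimes are optimal up to logarithmic factors. No estimator taking values in the linear span of the base class satisfies the logit inequality in general.

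**Keywords:** classification, boosting, oracle inequalities, minimax rates, calibration

## 1. Introduction

Regularized boosting minimizes a convex empirical cost over combinations of base classifiers with total weight λ. Blanchard, Lugosi, and Vayatis (2003), referred to below as BLV, showed how to select λ by penalization. Their Theorem 1 bounds the excess cost by twice the approximation error plus a remainder of order $n^{-\nu}$, where $\nu=(V+2)/(2V+2)$.

When the target is itself a combination with bounded weights, this exponent determines the rate. Otherwise λ must grow with n, and the dependence of the remainder on λ enters the rate. When the approximation error does not tend to zero, the leading constant matters too: a constant of 2 does not guarantee convergence to the best achievable cost.

This paper addresses both points for the two standard costs. The leading constant is reduced to 1, and the remainders change as follows. Logarithmic factors are omitted in the second row only.

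| Cost | BLV | This paper |
|---|---|---|
| logit, $V>2$ | $\lambda\, n^{-\nu}$ | $\lambda^{\frac V{V+1}}n^{-\nu}$ |
| exponential | $e^{\lambda}\lambda^{\frac V{V+1}}n^{-\nu}$ | $\min\{e^{\frac{\lambda}{V+1}}\lambda^{\frac V{V+1}}n^{-\nu},\ \lambda^{\frac V{V+2}}n^{-1/2}\}$ |

No assumption is made on the distribution. The procedure is that of BLV with a different penalty, followed by a one-dimensional convex minimization.

The paper is organized in four further sections. Section 2 defines the procedure and reviews earlier work. Section 3 states the oracle inequalities and the resulting rates. Section 4 contains lower bounds and examples. The oracle inequalities are proved in Section 5, using standard tools recalled in Appendix A.

## 2. Setup

### 2.1 Problem formulation and notation

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathcal X\times\{-1,1\}$, with $n\ge3$. Write $P$ for their law and $P_n$ for the empirical measure. For a real function $f$, let $L(f)$ be the probability of error of the rule that predicts 1 where $f>0$ and $-1$ elsewhere. The Bayes risk is $L^*$. Suprema and estimators are assumed measurable.

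The base class $\mathcal C$ is a set of classifiers closed under negation. We assume that, for some $K$ and $V\ge2$,
$$\mathcal N(\delta,\mathcal C,L_2(Q))\le K\delta^{-V}\qquad(0<\delta\le1)\tag{1}$$
for every finitely supported probability measure $Q$. A class of VC dimension $d$ satisfies (1) with $V=2d$ (Haussler, 1995). Put $\mathcal F_\lambda=\lambda\,\mathrm{conv}(\mathcal C)$.

The cost is either the logit $\phi(s)=\log(1+e^s)$ or the exponential $\phi(s)=e^s$. Define
$$A(f)=P\phi(-yf(x)),\quad A_n(f)=P_n\phi(-yf(x)),\quad A_\lambda=\inf_{\mathcal F_\lambda}A,$$
and let $A^*$ be the infimum of $A$ over all measurable functions. Fix a confidence parameter $\xi\in[\log n,n]$, and set
$$p=\frac{2V}{V+2},\qquad \nu=\frac2{2+p}=\frac{V+2}{2V+2},\qquad t=\frac{\lambda^p}n,\qquad \gamma=t\log^2\frac8t+\frac\xi n .$$
Thus $t^\nu=\lambda^{V/(V+1)}n^{-\nu}$. Let $\Lambda=\{1,2,4,\dots\}\cap[1,n^{1/p}]$.

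The procedure uses a remainder function $R$ and a penalty $\zeta$, both specified in Section 3.

*Step 1 (penalized boosting).* Let $\widehat f^\lambda$ minimize $A_n$ over $\mathcal F_\lambda$. Choose $\widehat\lambda\in\Lambda$ minimizing $A_n(\widehat f^\lambda)+\zeta(\lambda)$, and put $\widehat f=\widehat f^{\widehat\lambda}$.

*Step 2 (shrinkage).* Write $q_f(x,y)=1/(1+e^{-yf(x)})$, and define $S_\varepsilon f$ by
$$q_{S_\varepsilon f}=(1-\varepsilon)q_f+\varepsilon/2 .$$
Choose $\widehat\varepsilon\in[R(\widehat\lambda)\wedge\frac12,\,1]$ minimizing the convex function $\varepsilon\mapsto A_n(S_\varepsilon\widehat f)$, and put $\widetilde f=S_{\widehat\varepsilon}\widehat f$.

For $\varepsilon<1$, the functions $S_\varepsilon\widehat f$ and $\widehat f$ have the same sign. For both costs, Zhang (2004) proved that $L(f)-L^*\le C\sqrt{A(f)-A^*}$ for all $f$, with a numerical constant $C$. Using continuity if $\widehat\varepsilon=1$, we get
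$$L(\widehat f)-L^*\le C\sqrt{A(\widetilde f)-A^*}.\tag{2}$$
Bounds on $A(\widetilde f)$ therefore apply to the ordinary voting classifier of Step 1.

### 2.2 Relation to earlier work

**Oracle inequalities for boosting.** Theorem 1 of BLV has the form
$$A(\widehat f)-A^*\le2\min_\lambda\{A_\lambda-A^*+2\zeta(\lambda)\},$$
with the main part of $\zeta$ as in the table above. That theorem calls $V$ the VC dimension, but its proof uses (1). All comparisons here use (1); see Example 2.

The closest later work is Steinwart (2009). He refined this inequality and, by adding artificial label noise, obtained faster rates when the approximation error is nonzero. Adding noise changes the function being estimated, and can destroy structure such as additivity (BLV, Section 5.1). Here the labels are untouched, and $A_\lambda$ refers to the original distribution. Truncation of the fitted function, a relative of Step 2, appears in the consistency proof for AdaBoost of Bartlett and Traskin (2007).

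**Leading constant one.** Exact inequalities for convex models follow from curvature or Bernstein conditions. See BLV, Theorem 18; Bartlett, Jordan, and McAuliffe (2006); Bartlett (2008); and Alquier, Cottet, and Lecué (2019). For the logit cost, the distribution-free constants in these conditions are exponential in λ. Hazan, Koren, and Levy (2014) showed that this obstruction is real for estimators that stay in the model.

**Estimators outside the model.** For the logit cost, the obstruction can be avoided by Bayesian mixtures (Foster et al., 2018), by refitting at the test point (Mourtada and Gaïffas, 2022), or by the star algorithm of Audibert (2007), as analyzed by Vijaykumar (2021). The first and last of these also mix in a fixed amount of the uniform prediction.

The star algorithm gives exact inequalities under entropy conditions, with logarithmic losses and a nonconvex search. Step 2 can be viewed as a star step in a single fixed direction. Theorem 1 shows that this direction suffices when $V>2$, with no logarithmic loss and adaptively in λ. The cited methods rely on properties of the logarithmic loss that the exponential cost lacks.

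## 3. Main results

In the following three theorems, $c$ is a sufficiently large constant depending only on $K$ and $V$. The penalty is any function with $\zeta\ge cR$ on $\Lambda$.

**Theorem 1** *Consider the logit cost. Let $\tau=1$ if $V>2$, and $\tau=\lambda\wedge\log n$ if $V=2$. Take*
$$R(\lambda)=\tau^2t^\nu+\min\Big\{\Big(\frac{\lambda\xi}n\Big)^{2/3},\ \frac{e^\lambda\xi}n\Big\}.$$
*For every distribution, with probability at least $1-e^{-\xi}$,*
$$A(\widetilde f)\le\min_{\lambda\in\Lambda}\{A_\lambda+2\zeta(\lambda)\}.$$

If $V>2$ and $\xi=2\log n$, then $R(\lambda)$ is of order $t^\nu$ uniformly in λ, because $\nu<2/3<V/(V+1)$.

**Theorem 2** *Consider the exponential cost, and take*
$$R(\lambda)=\min\big\{e^{\lambda/(V+1)}t^\nu+e^\lambda\gamma,\ \sqrt\gamma\big\}.$$
*For every distribution, with probability at least $1-e^{-\xi}$,*
$$A(\widetilde f)\le\min_{\lambda\in\Lambda}\Big\{A_\lambda+2\zeta(\lambda)+c\,\frac{e^\lambda\xi}n\Big\}.$$
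*If $\xi=2\log n$, then also*
$$\mathbb EA(\widetilde f)\le\min_{\lambda\in\Lambda}\{A_\lambda+2\zeta(\lambda)\}.$$

The factor $\tau$ in the borderline case $V=2$ disappears if one accepts the leading constant of BLV.

**Theorem 3** *Consider the logit cost and any $V\ge2$. Take $R(\lambda)=t^\nu+(\lambda+\log n)\xi/n$. For every distribution, with probability at least $1-e^{-\xi}$,*
$$A(\widetilde f)-A^*\le2\min_{\lambda\in\Lambda}\{A_\lambda-A^*+\zeta(\lambda)\}.$$

**Corollary 4** *Suppose that $A_\lambda-A^*=O(\lambda^{-\alpha})$ for some $\alpha>0$. Take $\xi=2\log n$ and $\zeta=cR$. For the logit cost, the estimator of Theorem 3 satisfies, with probability at least $1-n^{-2}$,*
$$A(\widetilde f)-A^*=O\Big(n^{-\frac{\alpha\nu}{\alpha+V/(V+1)}}\Big).$$
*The same holds for the estimator of Theorem 1 if $V>2$. For the exponential cost,*
$$\mathbb EA(\widetilde f)-A^*=O\Big(\big(n^{-1}\log^2n\big)^{\frac\alpha{2\alpha+p}}\Big).$$

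PROOF. For the logit cost, take $\lambda\asymp n^{\nu/(\alpha+p\nu)}$. Then $t$ is of the order of a negative power of $n$, so $R(\lambda)=O(t^\nu)$. For the exponential cost, use $R(\lambda)=O(\sqrt t\log n)$ and take $\lambda\asymp(n/\log^2n)^{1/(2\alpha+p)}$. ∎

Under the same assumption, the inequality of BLV gives $n^{-\alpha\nu/(\alpha+1)}$ for the logit cost and $(\log n)^{-\alpha}$ for the exponential cost. Both rates are thus improved for every α. By (2), so are the corresponding bounds on the probability of error.

**Remark 1.** (ROLE OF THE SHRINKAGE.) At observations whose label receives probability about $e^{-j}$, the logit cost has slope of order 1 but curvature of order $e^{-j}$. This is the source of the usual exponential constants. The first-order condition in Step 2 forces the fraction of such observations to be $O(e^{-j})$. Their contribution to the local complexity then carries a factor $e^{-j(p-1)/2}$, which is summable when $V>2$.

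**Remark 2.** (SCOPE.) BLV allow a wider family of costs than the two treated here. As in their work, the penalty depends on the complexity of the base class. In Theorem 2, the bound that is polynomial in λ is proved in expectation only. The remainder in its high-probability bound is never of larger order than that of BLV.

## 4. Lower bounds and examples of base classes

Call $\mathcal C$ *rich* if it contains the constant classifiers and there is a $K'$ with the following property. For each $m$, there are points $x_1,\dots,x_m$ such that every $s\in\{-1,1\}^m$ admits an $f\in\mathcal F_{K'm^{1/p}}$ with $s_if(x_i)\ge1$ for all $i$.

One can then require $f(x_i)=s_i$ exactly. Indeed, the convex hull of these $2^m$ vectors of values has support function at least $\|\cdot\|_1$, so it contains $[-1,1]^m$.

**Theorem 5** *Let $\mathcal C$ be rich. There is a $c'>0$, depending only on $K'$ and $V$, with the following property. For $1\le\lambda\le n^{1/p}$ and any estimator $\check f$, the supremum of $\mathbb EA(\check f)-A^*$ over distributions with $A_\lambda=A^*$ is at least*

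- *$c't^\nu$ for the logit cost;*
- *$c'\min\{e^{\lambda/(V+1)}n^{-\nu},\,n^{-1/2}\}$ for the exponential cost;*
- *$c'\sqrt t$ for the exponential cost, if $\lambda\ge2\vee\log n$.*

PROOF. We use Assouad's hypercube argument. Let $\beta=0$ for the logit cost and $\beta=1$ for the exponential cost. Take $T\ge0$ and $\mu\ge1$ such that $T+\mu\le\lambda$ and $\rho=\mu^pe^{(1+\beta)T}/n\le1$. For a small constant $c_0\le1$, put
$$m=\lceil\mu^p\rho^{-p/(2+p)}\rceil,\qquad\delta=c_0\rho^{1/(2+p)}.$$
Then $K'\delta m^{1/p}\le2K'c_0\mu\le\mu$. For each sign vector $s$ there is therefore an $f_s\in\mathcal F_\lambda$ with $f_s(x_i)=T+\delta s_i$. Let $X$ be uniform on the $x_i$, and let $Y$ have conditional log-odds $(1+\beta)f_s(X)$. Then $A(f_s)=A^*$.

The conditional expected cost at $x_i$ is convex in the predicted value. Its second derivative on $[T-1,T+1]$ is at least a constant times $e^{-T}$. Hence, if $s_i(\check f(x_i)-T)\le0$, the conditional excess cost is at least a constant times $e^{-T}\delta^2$.

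If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the sample laws is at most
$$C\frac nm e^{-(1+\beta)T}\delta^2\le Cc_0^2\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over $s$, each event $s_i(\check f(x_i)-T)\le0$ thus has probability at least $1/4$. The maximal risk is therefore at least a constant times $e^{-T}\rho^\nu$.

For the first claim, take $T=0$ and $\mu=\lambda$. For the second, take $\mu=1$ and $T=(\lambda-1)\wedge\frac12\log n$, and note that $2\nu-1=1/(V+1)$. For the third, take $\mu=\lambda/2$ and $T=\frac12\log(n/\mu^p)$. ∎

With $\xi=2\log n$, the remainder of Theorem 1 is thus optimal up to a constant when $V>2$. That of Theorem 2 is optimal up to a power of $\log n$. To see this for $\lambda<2\vee\log n$, note that powers of λ are logarithmic in $n$, and that $e^\lambda/n\le e^{\lambda/(V+1)}n^{-\nu}$ when $e^\lambda\le\sqrt n$.

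**Example 1.** (DECISION STUMPS.) Stumps in any fixed dimension satisfy (1) with $V=2$. They are rich, since any sign pattern on $m$ points along a coordinate axis is realized in $\mathcal F_m$.

**Example 2.** (LINEAR CLASSIFIERS.) Half-spaces in $\mathbb R^d$ induce $O(m^d)$ labelings of $m$ points. The packing lemma (Matoušek, 1999, Chapter 5) then gives (1) with $V=2d$. Alon, Gonen, Hazan, and Moran (2023) proved that their convex hull shatters $\Theta_d(\theta^{-2d/(d+1)})$ points with margin θ, so this class is rich. In particular, for $d\ge2$, Theorem 5 shows that $V$ cannot be replaced by the VC dimension $d+1$ in the exponent ν.

Suppose that $X$ lies in the unit ball and that the log-odds $f^*$ is Hölder of order $s<(d+1)/2$. Yang and Zhou (2023, Theorem 2.1 and Proposition 2.2) show that the uniform distance from $f^*$ to $\mathcal F_\lambda$ is $O(\lambda^{-2s/(d+1-2s)})$. For the logit cost, $A(f)-A^*\le\|f-f^*\|_\infty^2/8$. Corollary 4 applies with $\alpha=4s/(d+1-2s)$ and gives
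$$A(\widetilde f)-A^*=O(n^{-2s/(2s+d)}).$$
This is the classical minimax rate, obtained without knowledge of $s$ and without a logarithmic factor. The inequality of BLV gives a polynomially slower rate for every such $s$.

The next result shows that Step 2 cannot be dropped. It is a variant of the lower bound of Hazan, Koren, and Levy (2014), here for binary base classifiers and with no constraint on the weights of the estimator.

**Theorem 6** *Consider the logit cost. For each integer $k\ge2$ there are a finite base class and a $c_k>0$ such that the following holds for all large $n$. For any estimator $\check f$ with values in the linear span of $\mathcal C$, there is a distribution under which, with probability at least $1/4$,*
$$A(\check f)\ge A_{2\log n}+c_kn^{-\frac12-\frac1{2k}}.$$

A finite class satisfies (1) for every $V$. If $k>V+1$, this gap is polynomially larger than the remainder in Theorem 1 with $\xi=2\log n$.

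PROOF. Let $\mathcal X=\{1,\dots,2k+2\}$, and let $\mathcal C$ consist of the sign vectors with sum zero. Each difference $e_i-e_j$ of coordinate vectors lies in $\mathcal F_1$. Hence the span consists of all vectors $f$ with sum zero, and $f\in\mathcal F_{\|f\|_1/2}$.

Let $Y=1$ always. Put $\ell=\log n$, and define μ and δ by
$$\mu\,\phi'(\ell)=\frac{1-2\mu}{2k}\,\phi'(-\ell/k),\qquad\delta=\frac1{4\sqrt{n\mu}}.$$
Then $\mu\asymp n^{-1/k}$, and $\delta\le1/2$ for large $n$. Let $P_\pm$ give masses $\mu(1\pm\delta)$ and $\mu(1\mp\delta)$ to the points 1 and 2, and equal masses to the other points. Let $A_\pm$ be the corresponding costs, and put $\bar A=(A_++A_-)/2$.

At $\bar f=(-\ell,-\ell,\ell/k,\dots,\ell/k)$, all partial derivatives of $\bar A$ are equal. Thus $\bar f$ minimizes $\bar A$ on the span, and every $f$ in the span satisfies $A_+(f)\vee A_-(f)\ge\bar A(\bar f)$.

On the other hand, $f_\pm=\bar f\pm(e_1-e_2)$ lies in $\mathcal F_{2\ell}$. Since $s\le\phi(s)\le s+e^{-s}$, for large $n$,
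$$A_\pm(f_\pm)-\bar A(\bar f)\le\mu(-2\delta+2e/n)\le-\mu\delta .$$
The two sample laws have divergence at most $8n\mu\delta^2=1/2$, hence total variation distance at most $1/2$. Under one of them, the cost of $\check f$ is therefore at least $\bar A(\bar f)$ with probability at least $1/4$. Finally, $\mu\delta=\frac14\sqrt{\mu/n}$. ∎

## 5. Proof of Theorem 1 and related results

In this section $C$ denotes constants depending only on $K$ and $V$. They do not depend on the constant $c$ in the penalty. We fix $a=10^{-3}$ and write $y_-=\max(-y,0)$.

Put $v_f=-\log q_f\ge0$. Then $\phi(-yf(x))=\Phi(v_f(x,y))$, and the two costs are treated together with the following notation.

| Cost | $\beta$ | $\Phi(v)$ | $D(v,w)$ |
|---|---|---|---|
| logit | 0 | $v$ | $(e^{-v/2}-e^{-w/2})^2$ |
| exponential | 1 | $e^v-1$ | $(e^v-e^w)^2/(e^v+e^w)$ |

In both cases $D(v,w)$ increases as $w$ moves away from $v$. For $\beta=1$, it lies between $(e^{v/2}-e^{w/2})^2$ and twice that quantity. The triangle inequality and the mean value theorem give
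$$D(v,w)\le4\big(D(v,v')+D(v',w)\big),\tag{3}$$
$$(\Phi(v)-\Phi(w))^2\le4e^{v\vee w}D(v,w),\tag{4}$$
$$(v-w)^2\le Ce^{(1-2\beta)j}D(v,w)\quad\text{if }v,w\in[j-1,j+2].\tag{5}$$

Define $B=B(\lambda)$ by $e^B=(2/R(\lambda))\wedge(1+e^\lambda)$. For the remainder of Theorem 2, checking the two branches of the minimum gives
$$e^B\gamma\le2R(\lambda).\tag{6}$$
Call $\lambda\in\Lambda$ *admissible* if $R(\lambda)\le1/2$. For such λ, put
$$\mathcal V_\lambda=\{v_{S_\varepsilon f}:f\in\mathcal F_\lambda,\ R(\lambda)\le\varepsilon\le1\}.$$
These functions take values in $[0,B]$, and $1\le B\le2\lambda$. In all three theorems, $R\ge t^\nu\ge t\ge1/n$.

We may assume that $\widehat\lambda$ is admissible. Otherwise $\widehat\varepsilon\ge1/2$, so $A(\widetilde f)\le3$. Comparison with $f=0$ in Step 1 gives $c/2\le\zeta(\widehat\lambda)\le1+\zeta(\lambda)$ for every λ. For $c\ge8$, it follows that $A(\widetilde f)\le\min_\Lambda\zeta$, which implies all the risk bounds below.

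### 5.1 Proofs of Theorems 1 and 2

Write $\widetilde v=v_{\widetilde f}$. The proofs combine a deterministic inequality with a deviation bound. Both are proved in Section 5.2.

**Lemma 7** *We have $P_ne^{(1+\beta)\widetilde v}\le4$. Moreover, for all $\lambda\in\Lambda$ and $f\in\mathcal F_\lambda$,*
$$A_n(\widetilde f)-A_n(f)+\tfrac1{16}P_nD(\widetilde v,v_f)\le\tfrac32\zeta(\lambda)-\tfrac12\zeta(\widehat\lambda)+4R(\widehat\lambda).$$

**Lemma 8** *Let $R$ be as in Theorem 1 or 2. Let $w$ be a fixed function with values in $[0,B_0]$, and let $r>0$ satisfy one of the conditions*

*(a) $e^{B_0}\xi/n\le2r$;*

*(b) $\beta=0$, $r\le1$, and $B_0\xi/n\le2r^{3/2}$.*

*With probability at least $1-e^{-\xi}$, the following holds for all admissible λ and all $v\in\mathcal V_\lambda$ with $P_ne^{(1+\beta)v}\le4$. The function $u=\Phi(v)-\Phi(w)$ satisfies*
$$Pu\le P_nu+\tfrac14(P_nu)_-+\tfrac1{64}P_nD(v,w)+C(R(\lambda)+r).$$

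To combine them, let $u=\Phi(\widetilde v)-\Phi(w)$, and suppose that for some $M\ge0$,
$$P_nu+\tfrac1{16}P_nD(\widetilde v,w)\le\Theta:=M-\tfrac12\zeta(\widehat\lambda)+4R(\widehat\lambda).\tag{7}$$
With $y=P_nu$, the first three terms of the bound in Lemma 8 total at most $y+\frac14y_-+\frac14(\Theta-y)$. This expression increases in $y$. Also $y\le\Theta$ and $\Theta_-\le\frac12\zeta(\widehat\lambda)$. On the event of Lemma 8, for large $c$, we obtain
$$A(\widetilde f)-P\Phi(w)\le M-\tfrac38\zeta(\widehat\lambda)+CR(\widehat\lambda)+Cr\le M+Cr.\tag{8}$$

In each proof, let λ attain the minimum in the claimed bound, and write $R=R(\lambda)$. Fix $f\in\mathcal F_\lambda$ with $A(f)\le A_\lambda+R$. If $R>1$, take $f=0$, which is allowed because $A(0)\le1$.

PROOF OF THEOREM 1. Take $w=v_f$ and $r=R$. If $R\le1$, let $B_0=\log(1+e^\lambda)$. Then (a) or (b) holds, according to which term attains the minimum in the definition of $R$. If $R>1$, then (a) holds with $B_0=\log2$. Lemma 7 gives (7) with $M=\frac32\zeta(\lambda)$. By (8),
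$$A(\widetilde f)\le A_\lambda+\tfrac32\zeta(\lambda)+CR\le A_\lambda+2\zeta(\lambda).\qquad∎$$

PROOF OF THEOREM 2. The first claim follows in the same way, with $w=v_f$, $B_0=\log(1+e^\lambda)$, and $r=e^\lambda\xi/n$.

For the second claim, let $B_0=B(\lambda)$ if $R\le1$, and $B_0=\log2$ otherwise. Take $w=v_f\wedge B_0$ and $r=R$. Condition (a) holds, by (6) in the first case and by $\xi\le n$ in the second. We claim that
$$D(\widetilde v,w)\le D(\widetilde v,v_f)+Re^{2\widetilde v}.$$
Only points with $w<v_f$ need checking, and there $e^w=2/R$. If $\widetilde v\le w$, the claim follows from the monotonicity of $D$. Otherwise $D(\widetilde v,w)\le e^{\widetilde v}\le Re^{2\widetilde v}$.

Put $b_0=\Phi(v_f)-\Phi(w)\ge0$. Lemma 7 gives (7) with $M=\frac32\zeta(\lambda)+P_nb_0+R/4$. With probability at least $1-n^{-2}$, therefore,
$$A(\widetilde f)\le P\Phi(w)+P_nb_0+\tfrac32\zeta(\lambda)+CR.$$
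The right side is nonnegative and has expectation $A(f)+\frac32\zeta(\lambda)+CR$. Since $\widehat\varepsilon\ge1/n$, we always have $A(\widetilde f)\le2n$. The exceptional event thus contributes at most $2/n\le2R$ to the expectation. ∎

### 5.2 Proofs of the lemmas

PROOF OF LEMMA 7. As a function of $q=q_f$, the cost is $\psi(q)=-\log q$ or $\psi(q)=1/q-1$. Consider $q=e^{-v}=1/(1+e^s)$ and $q'=e^{-v'}=1/(1+e^{s'})$. We use two midpoint inequalities:
$$\phi(s)+\phi(s')-2\phi\big(\tfrac{s+s'}2\big)\ge\tfrac12D(v,v'),\qquad \psi(q)+\psi(q')-2\psi\big(\tfrac{q+q'}2\big)\ge D(v,v').\tag{9}$$
For the exponential cost, the left sides equal $(e^{s/2}-e^{s'/2})^2$ and $D(v,v')$. The former is at least $(e^s-e^{s'})^2/(2e^s+2e^{s'})\ge\frac12D(v,v')$. For the logit cost, they equal
$$-2\log\Big(\sqrt{qq'}+\sqrt{(1-q)(1-q')}\Big)\quad\text{and}\quad-2\log\frac{2\sqrt{qq'}}{q+q'}.$$
Both are at least $(\sqrt q-\sqrt{q'})^2$, because $-\log z\ge1-z$.

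Let $\Delta=A_n(\widehat f)-A_n(f)$. Step 1 gives $\Delta\le\zeta(\lambda)-\zeta(\widehat\lambda)$. The midpoint of $f$ and $\widehat f$ lies in $\mathcal F_{\lambda\vee\widehat\lambda}$, so Step 1 also gives $A_n(\widehat f)\le A_n((f+\widehat f)/2)+\zeta(\lambda)$. By (9), this implies $\Delta+\frac12P_nD(v_{\widehat f},v_f)\le2\zeta(\lambda)$. Averaging the two bounds yields
$$\Delta+\tfrac14P_nD(v_{\widehat f},v_f)\le\tfrac32\zeta(\lambda)-\tfrac12\zeta(\widehat\lambda).\tag{10}$$

Now let $G(\varepsilon)=P_n\psi(q_\varepsilon)$, where $q_\varepsilon=q_{S_\varepsilon\widehat f}$. Then
$$G'(\varepsilon)=P_n\big[q_\varepsilon^{-1-\beta}(q_0-\tfrac12)\big]\le2,$$
since $q_\varepsilon\ge1/2$ wherever $q_0\ge1/2$. Hence $G(\widehat\varepsilon)\le G(\varepsilon)+2R(\widehat\lambda)$ for every $\varepsilon\in[0,1]$. Taking $\varepsilon=\widehat\varepsilon/2$ and using (9), we get
$$A_n(\widetilde f)-A_n(\widehat f)+P_nD(\widetilde v,v_{\widehat f})\le4R(\widehat\lambda).$$
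Adding (10) and applying (3) proves the second assertion.

If $\widehat\varepsilon=1$, the first assertion is immediate. Otherwise $G'(\widehat\varepsilon)\ge0$. Since $q_{\widehat\varepsilon}-\frac12=(1-\widehat\varepsilon)(q_0-\frac12)$, this reads
$$P_nq_{\widehat\varepsilon}^{-1-\beta}\le2P_nq_{\widehat\varepsilon}^{-\beta}.$$
The assertion follows directly if $\beta=0$, and by the Cauchy–Schwarz inequality if $\beta=1$. ∎

Lemma 8 requires two auxiliary results. Bounds of the type in part (ii) below are known (Rudelson and Vershynin, 2006). We give a short proof using the halving argument of Alon, Hanneke, Holzman, and Moran (2021). Given sample points $z_1,\dots,z_n$, call a set of functions a *cell* if any two of its members differ by at most 1 at each $z_i$.

**Lemma 9** *Let λ be admissible.*

*(i) For all finitely supported $Q$ and all $\delta>0$, $\log\mathcal N(\delta,\mathcal V_\lambda,L_2(Q))\le C(\lambda/\delta)^p$.*

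*(ii) For any sample, $\mathcal V_\lambda$ can be partitioned into $N$ cells with $\log N\le Cnt\log^2(8/t)$.*

PROOF. (i) The value $v_{S_\varepsilon f}(x,y)$ is 1-Lipschitz in $f(x)$. Its derivative in ε is at most $1/(2q_{S_\varepsilon f})\le2/(\varepsilon+e^{-B})$ in absolute value. It is therefore 2-Lipschitz in $\log(\varepsilon+e^{-B})$, which ranges over an interval of length at most $3\lambda$. For $\delta\le2\lambda$, combine a grid on this interval with the cover in (A1). For $\delta>2\lambda$, one ball suffices.

(ii) Identify functions with vectors in $\mathbb R^n$. Suppose that $U\subset\mathcal V_\lambda$ lies in a cube with center $o$ and half-side $3\delta$, where $\delta\ge1/4$. We cover $U$ by cubes of half-side $2\delta$.

Say that $U$ shatters a set $I$ of indices if, for every choice of signs $s_i$, some $v\in U$ has $s_i(v_i-o_i)\ge\delta$ for all $i\in I$. There are at least $e^{|I|/8}$ sign patterns at mutual Hamming distance at least $|I|/4$. The corresponding functions are δ-separated under the uniform measure on $I$. By (i), $|I|\le ny$, where $y=Ct\delta^{-p}$.

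Let $H(U)$ be the number of shattered sets, counting the empty set when $U\ne\emptyset$. For a coordinate $i$, put $U^\pm=\{v\in U:\pm(v_i-o_i)\ge\delta\}$. Neither subset shatters a set containing $i$. If both shatter $I$, then $U$ shatters $I\cup\{i\}$. Hence $H(U^+)+H(U^-)\le H(U)$.

Given $v\in U$, visit the coordinates in order, starting with $W=U$. At coordinate $i$, choose the sign $s_i$ maximizing $H(W^{s_i})$, with a fixed rule for ties. If $v\in W^{-s_i}$, record $i$, replace $W$ by that subset, and reverse $s_i$. Each record at least halves $H(W)$, and $W$ always contains $v$. There are thus at most $\log_2H(U)$ records. The recorded set determines $s$. Moreover $s_i(v_i-o_i)>-\delta$ for all $i$, so $v$ lies in the cube with center $o+\delta s$ and half-side $2\delta$.

Put $\Psi(y)=y\log(e/y)$ for $y\le1$, and $\Psi(y)=1$ otherwise. At most $e^{n\Psi(y)}$ sets of indices have size at most $ny$. Applying this first to the shattered sets and then to the recorded sets, we bound the logarithm of the number of cubes by
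$$n\Psi(2\Psi(y))\le2ny\big(1+\log_+(1/y)\big)^2\le Cnt\delta^{-p}\big(\log(8/t)+\log(4\delta)\big)^2.$$
Use this refinement with $\delta=\frac14(3/2)^j$, for $j$ decreasing to 0 from a sufficiently large value. The bounds sum to at most $Cnt\log^2(8/t)$, and the final cubes have side 1. ∎

Let $\sigma_i$ be independent random signs, and write $P_n^\sigma h=n^{-1}\sum_i\sigma_ih(z_i)$. The next proof uses offset symmetrization, as in Liang, Rakhlin, and Sridharan (2015).

**Lemma 10** *Let λ be admissible, $R=R(\lambda)$, and $\kappa>0$. Suppose that functions $g_v$ and $\Omega_v\ge0$, indexed by $v\in\mathcal V_\lambda$, satisfy the following conditions.*

*(i) Pointwise, $g_v^2\le\kappa\Omega_v$, $\Omega_v\le5\kappa$, and $|\Omega_v-\Omega_{v'}|\le7|g_v-g_{v'}|$.*

*(ii) $\kappa\gamma\le CR$.*

*(iii) For every sample, every $s\ge R$, and every nonempty cell $U\subset\{v:P_n\Omega_v\le s\}$,*
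$$\mathbb E_\sigma\sup_{v\in U}P_n^\sigma g_v\le C\sqrt{Rs}.$$
*Then, with probability at least $1-3e^{-4\xi}$, for all $v\in\mathcal V_\lambda$,*
$$(P-P_n)g_v\le3a\min\{P\Omega_v,P_n\Omega_v\}+CR.$$

PROOF. Let $h_v$ be one of the three families $g_v$, $\Omega_v$, and $-\Omega_v$. Then $h_v^2\le5\kappa\Omega_v$. Lemma 9(ii) and (A4), followed by (A2), give
$$\mathbb E_\sigma\sup_{P_n\Omega_v\le s}P_n^\sigma h_v\le C\sqrt{Rs}+C\sqrt{\kappa s\gamma}\le C_1\sqrt{Rs}\qquad(s\ge R).$$
Put
$$Z=\sup_v\{(P-P_n)h_v-a(P+P_n)\Omega_v\},\qquad Z^\sigma=\sup_v\{P_n^\sigma h_v-aP_n\Omega_v\}.$$
By Jensen's inequality, replace $P$ with the empirical measure of an independent sample. Swapping the two samples at random, coordinate by coordinate, leaves the term in Ω unchanged. The Cauchy–Schwarz inequality then gives $\mathbb Ee^{\theta Z/2}\le\mathbb Ee^{\theta Z^\sigma}$ for $\theta>0$.

Take $\theta=an/(40\kappa)$, and split the class according to $(j-1)R\le P_n\Omega_v<jR$. By (A4) and $C_1\sqrt j\le C_1^2/a+aj/4$,
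$$\mathbb E_\sigma e^{\theta Z^\sigma}\le\sum_{j\ge1}\exp\Big(\theta R\big[C_1\sqrt j+\tfrac a4j-a(j-1)\big]\Big)\le e^{C\theta R}\sum_{j\ge1}e^{-a\theta Rj/2}.$$
By (ii), $\theta R\ge\xi/C\ge1/C$, so the last sum is at most $C$. Markov's inequality gives $Z\le CR$ with probability at least $1-e^{-4\xi}$.

The cases $h_v=\pm\Omega_v$ give $P\Omega_v\le2P_n\Omega_v+CR$ and $P_n\Omega_v\le2P\Omega_v+CR$. Substituting these in the case $h_v=g_v$ completes the proof. ∎

PROOF OF LEMMA 8. Fix an admissible λ, and write $R=R(\lambda)$ and $\bar w=w\wedge B$. We apply Lemma 10 with
$$g_v=\Phi(v)-\Phi(\bar w),\qquad\Omega_v=D(v,\bar w)+Re^{(1+\beta)v}+(1-\beta)\sqrt R\,|g_v|.$$
Take $\kappa=4e^B$ if $\beta=1$, and $\kappa=(4e^B)\wedge(B/\sqrt R)$ if $\beta=0$.

*Condition (i).* The bound $g_v^2\le\kappa\Omega_v$ follows from (4) and, when $\beta=0$, from $|g_v|\le B$. Recall that $Re^v\le2$.

If $\beta=0$, then $\Omega_v\le3+\sqrt R\log(2/R)\le5\le5\kappa$. The three terms of $\Omega_v$ are Lipschitz in $v$ with constants 1, 2, and 1.

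If $\beta=1$, then $\Omega_v\le3e^B$. Its two terms are Lipschitz in $e^v$ with constants 3 and 4.

*Condition (ii).* For $\beta=1$ this is (6). For $\beta=0$,
$$\kappa\xi/n\le\min\{8e^\lambda,\,2\lambda/\sqrt R\}\,\xi/n\le8R.$$
Since $B\le\log(8/t)$, the remaining term $\kappa t\log^2(8/t)$ is at most $CR$ whenever $t\log^3(8/t)\le CR^{3/2}$. This holds if $V>2$, because $3\nu/2<1$. It also holds if $V=2$ and $\lambda\ge\frac14\log n$, because then $\log(8/t)\le C\tau$.

In the remaining case, $V=2$, $\kappa\le8n^{1/4}$, and $t\le(\log n)/n$. Hence $\kappa t\log^2(8/t)\le Ct^{2/3}\le CR$.

*Condition (iii).* Let $U$ be a cell as in that condition, and fix $v_0\in U$. For integers $0\le j\le B$, put
$$I_j=\{i:j\le v_0(z_i)<j+1\},\qquad m_j=|I_j|/n,\qquad\|h\|_j^2=\frac1n\sum_{i\in I_j}h(z_i)^2.$$
The second term of $\Omega_{v_0}$ gives
$$m_j\le e^{-(1+\beta)j}s/R.$$
On $I_j$, all members of $U$ take values in $[j-1,j+2]$. By (3) and (5), the squared diameter of $U$ for $\|\cdot\|_j$ is at most $Ce^{(1-2\beta)j}s$. By Lemma 9(i), applied to the uniform measure on $I_j$, its entropy at scale δ is at most $C(\lambda\sqrt{m_j}/\delta)^p$. Also, Φ is $Ce^{\beta j}$-Lipschitz on this range. Thus (A2) and (A3) give
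$$\mathbb E_\sigma\sup_{v\in U}\frac1n\sum_{i\in I_j}\sigma_ig_v(z_i)\le Ce^{\beta j}\sqrt t\,m_j^{p/4}\big(e^{(1-2\beta)j}s\big)^{(2-p)/4}\le C\sqrt{ts}\,R^{-p/4}e^{\chi j},$$
where $\chi=(1-p)/2$ if $\beta=0$, and $\chi=(2-p)/4$ if $\beta=1$.

Put $\Sigma=\sum_{0\le j\le B}e^{\chi j}$. It remains to check that $\Sigma^2t\le CR^{1+p/2}$. There are four cases.

- If $\beta=0$ and $V>2$, then $\Sigma\le C$ and $t\le R^{1+p/2}$.
- If $\beta=0$ and $V=2$, then $\Sigma\le B+1\le C\tau$ and $\tau^3t\le R^{3/2}$.
- If $\beta=1$ and $R$ is given by its first branch, then $\Sigma^2\le Ce^{\lambda(2-p)/2}$ and $e^{\lambda(2-p)/2}t\le R^{1+p/2}$.
- If $\beta=1$ and $R=\sqrt\gamma$, then $\Sigma^2\le CR^{-(2-p)/2}$ and $t\le R^2$.

Lemma 10 therefore applies. Since $v\le B$, we have $D(v,\bar w)\le D(v,w)$ and $|g_v|\le|u|$. For the functions $v$ in the statement, we obtain
$$(P-P_n)g_v\le3aP_nD(v,w)+3a(1-\beta)\sqrt R\,P_n|u|+CR.\tag{11}$$

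*The truncated part.* We have $u=g_v-b$, where $b=\Phi(w)-\Phi(\bar w)\ge0$ does not depend on $v$. For fixed $\theta>0$, the inequality $e^{\theta b-\theta^2b^2/2}\le1+\theta b$ and Markov's inequality give, with probability at least $1-e^{-4\xi}$,
$$(P_n-P)b\le\frac\theta2P_nb^2+\frac{4\xi}{n\theta}.\tag{12}$$
Where $b>0$, we have $v\le B<w\le B_0$ and $b\le|u|$.

Under (a), (4) gives $b^2\le4e^{B_0}D(v,w)$. With $\theta=ae^{-B_0}/2$, the right side of (12) is at most $aP_nD(v,w)+Cr$.

Under (b), $b^2\le B_0|u|$. With $\theta=2a\sqrt r/B_0$, the right side is at most $a\sqrt r\,P_n|u|+Cr$.

*Conclusion.* When $\beta=0$, we have $u_+\le2(e^{u/2}-1)_+\le2e^{v/2}\sqrt{D(v,w)}$. Thus $\sqrt\rho\,u_+\le D(v,w)+\rho e^v$ for any $\rho\in(0,1]$. Since $|u|=2u_+-u$,
$$\sqrt\rho\,P_n|u|\le2P_nD(v,w)+8\rho+(P_nu)_-.$$
Add (11) and (12), and apply this with $\rho=R$ and, under (b), with $\rho=r$. For both costs, the result is
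$$(P-P_n)u\le11aP_nD(v,w)+4a(P_nu)_-+C(R+r).$$
This implies the claimed inequality. Finally,
$$5|\Lambda|\le5(1+\log_2n)\le n^3\le e^{3\xi},\tag{13}$$
so the exceptional events for all λ have total probability at most $e^{-\xi}$. ∎

### 5.3 Proof of Theorem 3

Put $v^*(x,y)=-\log\mathbb P[Y=y\mid X=x]$, so that $Pv^*=A^*$ and $Pe^{v^*}\le2$. Let $\omega(u)=u^2\wedge|u|$, and note that $\omega(u)\le3(e^{-u}-1+u)$. For any bounded $f$, the function $u=v_f-v^*$ satisfies $Pe^{-u}\le1$. Hence
$$P\omega(u)\le3P(e^{-u}-1+u)\le3Pu.\tag{14}$$

For each admissible λ, apply Lemma 10 with
$$\kappa=\log(2/R),\qquad g_v=v-(v^*\wedge\kappa),\qquad\Omega_v=\omega(g_v).$$
Condition (i) holds because $|g_v|\le\kappa$, $\kappa\ge1$, and ω is 2-Lipschitz. Condition (ii) follows from $\kappa\le\log(2/t)\le2\log n$ and $t\log^3(8/t)\le Ct^\nu$.

For (iii), any two members of a cell satisfy $(v-v')^2\le4(\Omega_v+\Omega_{v'})$ on the sample. The squared $L_2(P_n)$ diameter of the cell is thus at most $8s$. By (A3), its Rademacher average is at most $C\sqrt t\,s^{(2-p)/4}\le C\sqrt{Rs}$.

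The function $b=(v^*-\kappa)_+$ satisfies $Pe^b\le1+R$. Hence $P_nb\le R+4\xi/n\le5R$ with probability at least $1-e^{-4\xi}$. Let $u=\widetilde v-v^*$. In the selected model, $u=g_{\widetilde v}-b$ and $|g_{\widetilde v}|\le|u|$. Lemma 10 and (14) give
$$(1-9a)Pu\le P_nu+CR(\widehat\lambda).\tag{15}$$

Now let λ attain the minimum in the theorem. Choose $f\in\mathcal F_\lambda$ with $A(f)\le A_\lambda+R(\lambda)$, and put $u_0=v_f-v^*\le2\lambda$. For $\theta=1/(12\lambda)$,
$$e^{\theta u_0}-1-\theta u_0\le6\lambda\theta^2(e^{-u_0}-1+u_0).$$
Indeed, the left side is at most $\theta^2u_0^2/2$ where $u_0\le0$, and at most $\theta^2u_0^2\le2\lambda\theta^2\omega(u_0)$ elsewhere. By (14), $Pe^{\theta u_0}\le1+\frac32\theta Pu_0$. With probability at least $1-e^{-4\xi}$, therefore,
$$P_nu_0\le\tfrac32Pu_0+48\lambda\xi/n.$$
Combining this with (15) and Lemma 7 gives, for large $c$,
$$(1-9a)\big(A(\widetilde f)-A^*\big)\le\tfrac32(A_\lambda-A^*)+\tfrac74\zeta(\lambda),$$
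which implies the theorem. By (13), the total exceptional probability is at most $e^{-\xi}$. ∎

## Appendix A: standard results on entropy and Rademacher averages

**(A1) Convex hulls.** Under (1), $\log\mathcal N(\delta,\mathcal F_\lambda,L_2(Q))\le C(\lambda/\delta)^p$ for all $\delta>0$, where $C$ depends only on $K$ and $V$ (van der Vaart and Wellner, 1996, Theorem 2.6.9).

For a bounded family of vectors $h_v\in\mathbb R^n$, put $Z(h)=\sup_vn^{-1}\sum_i\sigma_ih_{v,i}$ and $\|h_v\|^2=n^{-1}\sum_ih_{v,i}^2$. The next three facts can be found in Ledoux and Talagrand (1991, Chapters 4 and 11) and Boucheron, Lugosi, and Massart (2013, Chapters 6, 11, and 13).

**(A2) Contraction.** If $|h_{v,i}-h_{v',i}|\le M|g_{v,i}-g_{v',i}|$ for all $v,v',i$, then $\mathbb EZ(h)\le M\,\mathbb EZ(g)$.

**(A3) Dudley's bound.** If the family has diameter at most Δ, then
$$\mathbb EZ(h)\le Cn^{-1/2}\int_0^\Delta\sqrt{\log\mathcal N(\delta,\{h_v\},\|\cdot\|)}\,d\delta.$$

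**(A4) Concentration.** If $\|h_v\|^2\le s$ for all $v$, then $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{2\theta^2s/n}$ for $\theta\ge0$. Consequently, if the family is a union of $N$ subfamilies, its expected supremum exceeds the largest of theirs by at most $\sqrt{8s(\log N)/n}$.
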